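# A Square-Root Law for Probabilistic Explanations of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

### Abstract

Probabilistic explanations give up a little soundness in exchange for conciseness. We determine how much conciseness this exchange is guaranteed to buy for random forests and boosted trees. An abductive explanation for an ensemble of $m$ trees may need $\Omega(m)$ features, even when the trees are shallow. We prove that for *every* binary classifier given by $m$ trees of depth $D$ over Boolean features, a uniformly random instance has an explanation of size at most $k$ with expected error $O(\exp(-k^2/(2^{O(D)}m)))$. Hence, at fixed depth, all but a $\delta$ fraction of the instances have $(1-\varepsilon)$-probable explanations with $O(\sqrt{m\ln(2/(\varepsilon\delta))})$ features. No assumption is made on leaf values, margins, or the overlap between trees. The explanations are found in randomized polynomial time, although evaluating their error is #P-hard. The rate $k^2/m$ is optimal, and an exponential dependence on depth is necessary. Finally, we show that shrinking a given abductive explanation always attains this rate at depth one, but may require $\Omega(m^{3/4})$ features at depth six.

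## 1 INTRODUCTION

Random forests and boosted trees classify an instance by adding the outputs of many small decision trees and comparing the sum with a threshold. Each tree is easy to read, but their sum is not. Explaining these predictions is therefore a standard task of eXplainable Artificial Intelligence (XAI).

Formal XAI addresses this task with *abductive explanations*, the subset-minimal sets of features whose values force the prediction [Ignatiev et al., 2019, Darwiche and Hirth, 2020]. For $m$ trees of depth $D$, the paths followed by the instance force the prediction using at most $Dm$ features [Audemard et al., 2022]. Linear growth in $m$ cannot be avoided, even for a majority of $m$ stumps.

*Probabilistic explanations* [Wäldchen et al., 2021] are meant to be shorter. The error $\epsilon_{h,\boldsymbol x}(S)$ of a feature set $S$ is the probability that the prediction $h(\boldsymbol x)$ changes when the features outside $S$ are redrawn uniformly. Bounia and Koriche [2023] studied the problem of minimizing this error subject to $|S|\le k$. They gave greedy algorithms that are efficient whenever the error can be evaluated, and asked whether sampling can handle classifiers for which it cannot. Tree ensembles are a leading example. Their guarantees, being relative to the optimum, also leave a more basic question open: *how small an error can be achieved with $k$ features?*

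We answer this question for ensembles of bounded depth, on average over the instances. For every such ensemble, a polynomial-time sampling algorithm returns a set $S$ of at most $k$ features with

$$\mathbb E\,[\epsilon_{h,\boldsymbol x}(S)]\;\le\; C\exp\left(-\frac{c\,k^2}{D^6\,36^D\,m}\right),\tag{1}$$

where $\boldsymbol x$ is uniform and $C,c>0$ are absolute constants. Conversely, some ensembles force an average error of $\Omega(\exp(-8k^2/(2^Dm)))$. So, at fixed depth, tolerating a small constant error takes the guaranteed size of a typical explanation from $\Theta(m)$ to $\Theta(\sqrt m)$. To our knowledge, no general bound sublinear in $m$ was known beyond linear models.

The difficulty is that trees can share features, cancel each other, and carry weights at many different scales. Fixing a feature that helps one tree can hurt many others. We handle these interactions with one step of the dynamics of Swendsen and Wang [1987]. The score of the ensemble is written as a polynomial, and the features of a random collection of favorable monomials are fixed. Given this collection, the free features of $\boldsymbol x$ follow a Gibbs distribution tilted *against* the prediction. Redrawing them uniformly removes the tilt, and so tends to improve the score. The main work is to make this effect strong while fixing only $k$ features.

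We also examine the approach, followed by Bounia and Koriche [2023], of searching inside a given abductive explanation. For linear classifiers, any abductive explanation can be truncated at the optimal rate. At depth six, a constant fraction of the instances can have an abductive explanation whose subsets of size $o(m^{3/4})$ all have error at least $4/5$.

Section 2 states the problem and proves the lower bound. Section 3 analyzes the Swendsen–Wang step, and Section 4 presents the algorithm and proves (1). Section 5 treats subsets of abductive explanations. Related work and open questions appear in Section 6.

## 2 PROBABILISTIC EXPLANATIONS

We first fix the setting, and then identify the best rate one could hope for.

### 2.1 NOTATION AND PROBLEM FORMULATION

Instances are vectors in $\{-1,1\}^d$, and $[d]=\{1,\dots,d\}$. For a classifier $h:\{-1,1\}^d\to\{0,1\}$, an instance $\boldsymbol x$ and a set $S\subseteq[d]$, define

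$$\epsilon_{h,\boldsymbol x}(S)=\Pr_{\boldsymbol y}\,[\,h(\boldsymbol y)\ne h(\boldsymbol x)\mid \boldsymbol y_S=\boldsymbol x_S\,],$$

where $\boldsymbol y$ is uniform. We call the conditioned vector $\boldsymbol y$ a *random completion* of $\boldsymbol x_S$. The set $S$ is *$(1-\varepsilon)$-probable* if its error is at most $\varepsilon$. It is *abductive* if it is subset-minimal among the sets of error zero.

A *score* $f:\{-1,1\}^d\to\mathbb R$ has a unique expansion $f=\sum_A f_A\chi_A$, where $\chi_A(\boldsymbol x)=\prod_{i\in A}x_i$. Its *monomials* are the nonempty sets $A$ with $f_A\neq0$. Its *degree* is the largest size of a monomial, and its *length* is the sum of their sizes. We write

$$\partial_if=\sum_{A\ni i}f_A\,\chi_{A\setminus\{i\}}.$$

Fixing some features never increases the degree, the length, or the number of monomials containing a given feature.

An *$(m,D)$-ensemble* consists of $m$ decision trees of depth at most $D\ge1$ with rational leaf values. Its score $f$ is the sum of the trees, and $h(\boldsymbol x)=1$ if and only if $f(\boldsymbol x)\ge0$. This covers majority-vote forests, weighted forests and boosted trees. A threshold can be absorbed into the leaves of one tree. A tree has at most $2^D$ leaves, and the indicator of a leaf has at most $2^D$ monomials. So $f$ has degree at most $D$ and length at most $D4^Dm$.

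**Problem 1** [Bounia and Koriche, 2023]. Given $h$, $\boldsymbol x$, a candidate set $I\subseteq[d]$ and a positive integer $k$, minimize $\epsilon_{h,\boldsymbol x}(S)$ over the sets $S\subseteq I$ with $|S|\le k$.

Until Section 5, we take $I=[d]$. Evaluating the objective is already #P-hard for linear classifiers, that is, for $D=1$ [Barceló et al., 2020].

**Example 1.** For the majority of an odd number $m$ of features, abductive explanations have size $(m+1)/2$. By Hoeffding's inequality, any $k$ features that agree with the prediction have error at most $e^{-k^2/(2m)}$. We want to extend this behavior to all ensembles, and two other classifiers show what form the extension must take.

The conjunction of $m$ features is an $(m,1)$-ensemble. On its positive instance, omitting any feature gives error at least $1/2$. So rare instances must be excluded.

The score $d-(\sum_ix_i)^2$ is a sum of $\binom d2$ trees of depth two, and a constant fraction of the instances are positive. By the central limit theorem, each of them needs $\Omega(d)$ features to reach error $0.1$. So the square root must concern the number of trees, and not the number of features.

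### 2.2 A LOWER BOUND ON EXPLANATION ERRORS

**Proposition 1.** Let $m=\theta\,2^D$ for an integer $\theta\ge8$. There is an $(m,D)$-ensemble $h$ such that, for at least half of the instances $\boldsymbol x$, all integers $k\le m/4$ and all sets $S$ with $|S|\le k$,

$$\epsilon_{h,\boldsymbol x}(S)\ge\frac1{4e}\exp\left(-\frac{8k^2}{2^Dm}\right).$$

In particular, all abductive explanations of these instances have more than $m/4$ features.

*Proof.* Take $m$ conjunctions on disjoint sets of $D$ features, and let $h=1$ when more than $\theta$ of them hold. Put $p=2^{-D}$. An integer mean of a binomial distribution is also its median [Kaas and Buhrman, 1980], so at least half of the instances are negative. Fix one of them.

At least $n=m-k$ conjunctions are disjoint from $S$. Hence the error is at least $\pi=\Pr[\mathrm{Bin}(n,p)\ge\theta+1]$. Let $p'=(\theta+1)/n\le1$. Under $\mathrm{Bin}(n,p')$, the same event has probability at least $1/2$. Applying the Cauchy–Schwarz inequality to the likelihood ratio gives

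$$\frac14\le\pi\left(1+\frac{(p'-p)^2}{p(1-p)}\right)^n\le\pi\exp\left(\frac{(kp+1)^2}{np(1-p)}\right).$$

Since $n(1-p)\ge m/4$, the exponent is at most $8k^2p/m+8/\theta\le 8k^2p/m+1$. □

## 3 WEAKLY COUPLED SCORES

Put $\tau=1/(16D)$. A score $g$ of degree at most $D$ is *weakly coupled* if

$$\sum_{B\ni i,\ |B|\ge2}|g_B|\le\tau\qquad\text{for every feature } i.$$

Its linear coefficients are unrestricted. The property is preserved when features are fixed. The *energy* of a feature set $U$ at a point $\boldsymbol z$ is

$$\Gamma_{g,U}(\boldsymbol z)=\sum_{i\in U}\min\{1,(\partial_ig(\boldsymbol z))^2\}.$$

This section shows that a Swendsen–Wang step is very unlikely to lower a weakly coupled score while leaving a set of large energy free.

### 3.1 PROBABILISTIC TOOLS

We use the following standard facts. In (F2)–(F4), the measure is uniform on a Boolean cube.

**(F1)** (Paley–Zygmund.) If $Z\ge0$ has positive mean and $0<t<1$, then $\Pr[Z\ge t\,\mathbb EZ]\ge(1-t)^2(\mathbb EZ)^2/\mathbb EZ^2$.

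**(F2)** A polynomial $q$ of degree at most $r$ satisfies Bonami's inequality $\mathbb Eq^4\le9^r(\mathbb Eq^2)^2$ [O'Donnell, 2014, Chapter 9]. By (F1), $\Pr[\,|q|\ge\frac12(\mathbb Eq^2)^{1/2}]\ge\frac9{16}9^{-r}$.

**(F3)** [Finner, 1992.] Let $r\ge1$, and let $F_i\ge0$ be functions such that each coordinate is an argument of at most $r$ of them. Then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^r)^{1/r}$.

**(F4)** (Convex distance inequality, Talagrand [1995].) Suppose that for every $\boldsymbol z$ there is a nonnegative vector $\boldsymbol\alpha(\boldsymbol z)$ of Euclidean norm at most $\sigma$ such that $F(\boldsymbol z)-F(\boldsymbol z')\le\sum_{j:z_j\ne z'_j}\alpha_j(\boldsymbol z)$ for all $\boldsymbol z'$. Then, for all $a$ and all $t\ge0$,
$$\Pr[F\le a]\,\Pr[F\ge a+t]\le e^{-t^2/(4\sigma^2)}.$$

### 3.2 SEPARATING THE GIBBS AND UNIFORM MEASURES

**Proposition 2.** Let $g$ be a weakly coupled score on $\{-1,1\}^U$. Let $u$ be the uniform measure, and let $\nu$ be the probability measure proportional to $e^{-g}$. For $V>0$ and $E=\{\boldsymbol z:\Gamma_{g,U}(\boldsymbol z)\ge V\}$,

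$$\sum_{\boldsymbol z\in E}\sqrt{\nu(\boldsymbol z)u(\boldsymbol z)}\le4\exp(-2^{-18}V/D).$$

*Proof.* For any event $F$, the Cauchy–Schwarz inequality gives

$$\sum_{\boldsymbol z}\sqrt{\nu(\boldsymbol z)u(\boldsymbol z)}\le\sqrt{u(F)}+\sqrt{\nu(F^c)}.\tag{2}$$

*Large linear coefficients.* Let $U_1=\{i:|g_{\{i\}}|>1/2\}$, and suppose first that $n=|U_1|\ge V/2$. For $i\in U_1$, the derivative $\partial_ig$ always has the sign of $g_{\{i\}}$ and has magnitude at least $1/4$. Under $\nu$, given all other coordinates, the event $g_{\{i\}}z_i<0$ therefore has probability at least $(1+\tanh\frac14)/2>0.6$.

The number of these events dominates $\mathrm{Bin}(n,0.6)$ under $\nu$, and has law $\mathrm{Bin}(n,0.5)$ under $u$. Let $F$ be the event that it is at least $0.55n$. By Hoeffding's inequality, (2) is at most $2e^{-n/400}\le2e^{-V/800}$, which suffices.

*Reduction.* Suppose now that $|U_1|<V/2$, and group the terms of the sum by the value of $\boldsymbol z_{U_1}$. Each group equals the analogous sum for the conditional measures, multiplied by $\sqrt{\nu(\boldsymbol z_{U_1})u(\boldsymbol z_{U_1})}$. These factors add up to at most one. So it is enough to treat each restriction of $g$ separately.

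After renaming, $g$ is weakly coupled, $\sum_{B\ni i}|g_B|\le1$ for all $i$, and $\|\nabla g\|^2\ge V/2$ on $E$. Here $\nabla g=(\partial_ig)_i$ and the norm is Euclidean. We may also assume that $g_\varnothing=0$. Order the coordinates and write

$$g(\boldsymbol z)=\sum_iz_i\,q_i(z_1,\dots,z_{i-1}),\qquad W=\sum_iq_i^2,\qquad w=\mathbb E_uW=\sum_Bg_B^2.$$

Then $|q_i|\le1$ and $\mathbb E_u\|\nabla g\|^2\le Dw$.

*Concentration.* Let $J_{ij}=\sum_{B\supseteq\{i,j\}}|g_B|$ for $i\ne j$, and $J_{ii}=0$. This symmetric nonnegative matrix has row sums at most $D\tau=1/16$, so its operator norm is at most $1/16$. Let $\Phi$ be either of the vectors $\nabla g$ and $(q_i)_i$. Then

$$|\Phi_i(\boldsymbol z)-\Phi_i(\boldsymbol z')|\le2\sum_{j:z_j\ne z'_j}J_{ij}.$$

Choose a unit vector $\boldsymbol e$ with $\langle\boldsymbol e,\Phi(\boldsymbol z)\rangle=\|\Phi(\boldsymbol z)\|$. We have $\|\Phi(\boldsymbol z)\|-\|\Phi(\boldsymbol z')\|\le\langle\boldsymbol e,\Phi(\boldsymbol z)-\Phi(\boldsymbol z')\rangle$. So (F4) applies with $\alpha_j=2\sum_i|e_i|J_{ij}$ and $\sigma=1/8$, giving

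$$u(\|\Phi\|\le a)\;u(\|\Phi\|\ge a+t)\le e^{-16t^2}.\tag{3}$$

*Small variance.* Suppose that $w\le V/(16D)$. Markov's inequality gives $u(\|\nabla g\|^2\le V/8)\ge1/2$. Taking $a=t=\sqrt{V/8}$ in (3) yields $u(E)\le2e^{-2V}$. The sum over $E$ is at most $\sqrt{u(E)}$, which suffices.

*Large variance.* It remains to treat $w>V/(16D)$. We show that the left side of (2) is at most $4e^{-w/9216}$, which implies the claim. This is trivial for $w<4$, so let $w\ge4$.

Let $s$ be a median of $\sqrt W$ under $u$. By (3), each tail of $\sqrt W$ at distance $t$ from $s$ has mass at most $2e^{-16t^2}$. Integration gives $\mathbb E_u(\sqrt W-s)^2\le1/4$, and hence $|s-\sqrt w|\le1/2\le\sqrt w/4$. It follows that

$$u(W\le w/4)\le2e^{-w},\qquad u(W\ge4w)\le2e^{-w}.\tag{4}$$

Put $P=\prod_i(1-z_i\tanh q_i)\geq 0$. Averaging out the coordinates from last to first shows that

$$\mathbb E_uP=1,\qquad\mathbb E_u[P^2e^{-W}]\le1,\qquad\mathbb E_u\,e^{-tg-t^2W/2}\le1\quad(t\in\mathbb R).\tag{5}$$

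Here we used $1+\tanh^2q\le e^{q^2}$ and $\cosh(tq)\le e^{t^2q^2/2}$. By (4), (5) and Cauchy–Schwarz,

$$\mathbb E_u\big[P\,\mathbf 1[W\le w/4]\big]\le\sqrt{2e^{w/4-w}}\le1/2.$$

Since $\ln\cosh q\ge q^2/3$ for $|q|\le1$, we have $e^{-g}=P\prod_i\cosh q_i\ge Pe^{W/3}$. Therefore $\mathbb E_ue^{-g}\ge\frac12e^{w/12}$.

Now let $F=\{g\le-w/24\}$. On the one hand,
$$\nu(F^c)\le e^{w/24}/\mathbb E_ue^{-g}\le2e^{-w/24}.$$
On the other hand, (4) and the last inequality of (5), with $t=1/96$, give
$$u(F)\le u(W\ge4w)+e^{-tw/24+2t^2w}\le3e^{-w/4608}.$$
Substituting these two bounds in (2) completes the proof. □

### 3.3 ONE SWENDSEN–WANG STEP

Given a score $g$ on $\{-1,1\}^Y$ and a point $\boldsymbol x$, the procedure $\mathrm{SW}(g,\boldsymbol x)$ works as follows. Each monomial $B$ with $g_B\chi_B(\boldsymbol x)>0$ is selected independently with probability $1-e^{-2|g_B|}$. The output is the set $U\subseteq Y$ of features that belong to no selected monomial.

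**Proposition 3.** Let $g$ be weakly coupled, let $\boldsymbol x$ be uniform, let $U=\mathrm{SW}(g,\boldsymbol x)$, and let $\boldsymbol y$ be a random completion of $\boldsymbol x_{Y\setminus U}$. For every $V>0$,

$$\Pr[\,\Gamma_{g,U}(\boldsymbol x)\ge V\text{ and }g(\boldsymbol y)<g(\boldsymbol x)\,]\le4\exp(-2^{-18}V/D).$$

*Proof.* We start with the computation behind the coupling of Edwards and Sokal [1988]. Whatever the sign of $g_B\chi_B(\boldsymbol x)$, the monomial $B$ is left unselected with probability $\exp(-|g_B|-g_B\chi_B(\boldsymbol x))$. So the family $\mathcal K$ of selected monomials satisfies

$$\Pr[\mathcal K\mid\boldsymbol x]=N_g\,e^{-g(\boldsymbol x)}\prod_{B\in\mathcal K}(e^{2|g_B|}-1)\,\mathbf 1[g_B\chi_B(\boldsymbol x)>0],$$

where $N_g$ depends only on $g$. The product does not involve $\boldsymbol x_U$.

Condition on $\mathcal K$ and on $\boldsymbol x_{Y\setminus U}$, and use the notation of Proposition 2 for the resulting restriction of $g$. Then $\boldsymbol x_U\sim\nu$ and $\boldsymbol y_U\sim u$ are independent. If $g(\boldsymbol z')<g(\boldsymbol z)$, then $\nu(\boldsymbol z)\le\sqrt{\nu(\boldsymbol z)\nu(\boldsymbol z')}$. The conditional probability of the event is thus at most

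$$\sum_{\boldsymbol z\in E}\sqrt{\nu(\boldsymbol z)u(\boldsymbol z)}\;\cdot\;\sum_{\boldsymbol z'}\sqrt{\nu(\boldsymbol z')u(\boldsymbol z')}.$$

The second factor is at most one, and Proposition 2 bounds the first. □

## 4 EXPLANATION ALGORITHM

We now turn an arbitrary score into a weakly coupled one, by rescaling it and fixing a few features, while keeping an energy of order $k^2/M$ for fixed $D$. Throughout, $f$ has degree at most $D$ and length at most $M\ge1$.

### 4.1 MONOMIAL SAMPLING

Let $\Delta=4M/k$, and let $H$ be the set of features occurring in more than $\Delta$ monomials. Then $|H|\le k/4$. Let $f'$ be the score obtained by fixing $H$ to $\boldsymbol x_H$, and let $R$ be the set of features on which $f'$ depends. If $|R|\le k/2$, we can afford to fix all of $H\cup R$.

Assume that $|R|>k/2$. For $i\in R$, let $n_i$ be the number of monomials of $f'$ containing $i$. Then $1\le n_i\le\Delta$ and $\sum_in_i\le M$. Put $\eta=\tau/(4D)=1/(64D^2)$. For a scale $\lambda>0$, define

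$$b_A=\min\{1,\lambda|f'_A|\},\qquad a_i=\sum_{A\ni i}b_A,\qquad\kappa_i=\min\Big\{1,\frac{a_i}\eta\Big\},\qquad\rho_i=\min\Big\{1,\frac\eta{a_i}\Big\}.$$

Observe that $0<a_i\le n_i$ and $\rho_ia_i=\eta\kappa_i$. The number $\kappa_i$ will bound the probability that feature $i$ is fixed.

The sum $\kappa=\sum_{i\in R}\kappa_i$ grows from $0$ to $|R|$ with $\lambda$, and it at most doubles when $\lambda$ doubles. We can therefore choose a power of two $\lambda$ such that

$$k/1024\le\kappa\le k/512.\tag{6}$$

The *load* placed on a feature $i$ by a set $X\subseteq R$ is

$$\ell_i(X)=\sum_{A\ni i,\ (A\setminus\{i\})\cap X\ne\varnothing}b_A.$$

Finally, set

$$L=\frac{\kappa^2}{16\cdot9^DM},\qquad V=\frac{\eta^2L}{32}.$$

All these parameters depend on $\boldsymbol x$ only through $\boldsymbol x_H$.

> **Algorithm 1: Monomial Sampling (MS)**
>
> **Input:** score $f$, instance $\boldsymbol x$, integer $k$
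>
> 1. Compute $H$, $f'$ and $R$. If $|R|\le k/2$, return $H\cup R$.
> 2. Choose $\lambda$ satisfying (6).
> 3. Repeat the following independent trial up to $k$ times:
>    - Put each $i\in R$ in $X$ independently with probability $\rho_i$.
>    - Let $Y=\{i\in X:\ell_i(X)\le\tau\}$.
>    - Let $g$ be $\lambda f'$ with the features of $R\setminus Y$ fixed to their values in $\boldsymbol x$.
>    - Draw $U=\mathrm{SW}(g,\boldsymbol x_Y)$.
>    - If $|R\setminus U|\le k/2$ and $\Gamma_{g,U}(\boldsymbol x_Y)\ge V$, accept the trial and return $H\cup(R\setminus U)$.
> 4. Return $H$.

The output always has at most $k$ features. Moreover, $g$ is always weakly coupled. Indeed, for $i\in Y$, every monomial $A\ni i$ of $f'$ with $|A\cap Y|\ge2$ is counted in $\ell_i(X)\le\tau<1$. Hence $b_A=\lambda|f'_A|$ for these monomials, and their scaled coefficients have total magnitude at most $\tau$.

### 4.2 BOUNDING THE ERROR

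For the next two propositions, fix a value of $\boldsymbol x_H$ for which $|R|>k/2$. A feature $i\in R$ is *quiet* if $\mathbb E_X\,\ell_i(X)\le\tau/2$. Let $G(\boldsymbol x)$ be the set of quiet features satisfying

$$\lambda\,x_i\,\partial_if'(\boldsymbol x)\le-\frac{a_i}{2\sqrt{n_i}}.\tag{7}$$

Flipping such a feature raises the score appreciably. We call $\boldsymbol x$ *typical* if $\sum_{i\in G(\boldsymbol x)}\kappa_i^2/n_i\ge L$.

**Proposition 4.** Given $\boldsymbol x_H$, a uniform instance is typical with probability at least $1-e^{-L/D}$.

*Proof.* By a union bound,

$$\sum_{i\in R}\mathbb E\,\ell_i(X)\le\sum_Ab_A\sum_{i\in A}\sum_{j\in A\setminus\{i\}}\rho_j\le D\sum_j\rho_ja_j=\frac{\tau\kappa}4.$$

So at most $\kappa/2$ features fail to be quiet. As $\kappa_i\le1$, the set $Q$ of quiet features satisfies $\sum_{i\in Q}\kappa_i\ge\kappa/2$.

Let $v_i=\min\{\kappa_i^2/n_i,\,1/\Delta\}$ and $t=\kappa/(2M)$. We have $\kappa_i^2/n_i\ge2t\kappa_i-t^2n_i$, and (6) gives $1/\Delta\ge2t\kappa_i$. Hence

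$$v:=\sum_{i\in Q}v_i\ge t\kappa-t^2M=\frac{\kappa^2}{4M}.$$

Let $Z_i$ be the indicator of (7), and put $\gamma=9^{-D}$. The polynomial $\lambda\partial_if'$ has degree at most $D-1$ and does not involve $x_i$. Its second moment is at least $\sum_{A\ni i}b_A^2\ge a_i^2/n_i$. So (F2) gives
$$\Pr[Z_i=1]\ge\tfrac12\cdot\tfrac9{16}\cdot9^{1-D}\ge\gamma.$$

A coordinate $j$ can affect $Z_i$ only if some monomial contains both $i$ and $j$, which happens for at most $D\Delta$ values of $i$. Apply (F3), together with $\Delta v_i\le1$ and the inequality $1-e^{-s}\ge s/2$ on $[0,1]$:

$$\mathbb E\exp\Big(-\frac1D\sum_{i\in Q}v_iZ_i\Big)\le\prod_{i\in Q}\big(\mathbb E\,e^{-\Delta v_iZ_i}\big)^{1/(D\Delta)}\le e^{-\gamma v/(2D)}.$$

By Markov's inequality, $\sum_{i\in Q}v_iZ_i<\gamma v/4$ has probability at most $e^{-\gamma v/(4D)}$. The claim follows because $\gamma v/4\ge L$ and $v_i\le\kappa_i^2/n_i$. □

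**Proposition 5.** If $\boldsymbol x$ is typical and $V\ge1$, each trial is accepted with probability at least $1/256$.

*Proof. Size.* We claim that $\Pr[i\notin U]\le\kappa_i$ for all $i\in R$. This is trivial if $a_i\ge\eta$. Otherwise $\rho_i=1$ and $\ell_i(X)\le a_i\le\tau$, so $i$ always belongs to $Y$. Also, $b_A=\lambda|f'_A|$ for all $A\ni i$. The probability that some monomial containing $i$ is selected is then at most $2\sum_{B\ni i}|g_B|\le2a_i\le\kappa_i$. By Markov's inequality and (6),

$$\Pr[\,|R\setminus U|>k/2\,]\le1/256.\tag{8}$$

*Energy.* Let $i\in G(\boldsymbol x)$. The load $\ell_i(X)$ is independent of the event $i\in X$. Since $i$ is quiet, Markov's inequality gives $\Pr[i\in Y]\ge\rho_i/2$.

Suppose that $i\in Y$. The terms $g_B\chi_B(\boldsymbol x)$ with $B\ni i$ add up to $\lambda x_i\partial_if'(\boldsymbol x)\le0$. We claim that the positive ones add up to at most $\tau$. If the linear term is nonpositive, this follows from weak coupling. If it is positive, all negative terms are nonlinear, so their total magnitude is at most $\tau$, and they outweigh the positive terms. Hence no monomial containing $i$ is selected with probability at least $e^{-2\tau}\ge1/2$. Altogether, $\Pr[i\in U]\ge\rho_i/4$.

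Put $\omega_i=\frac14\min\{1,a_i^2/n_i\}$. By (7),

$$\Gamma_{g,U}(\boldsymbol x_Y)\ge Z:=\sum_{i\in G(\boldsymbol x)}\omega_i\,\mathbf 1[i\in U].$$

We also have $\rho_i\omega_i\ge\eta^2\kappa_i^2/(4n_i)$. This is an equality when $a_i\le\eta$. When $\eta<a_i\le n_i$, it follows from $\rho_i\omega_i=\frac\eta4\min\{1/a_i,\,a_i/n_i\}$. Since $\boldsymbol x$ is typical,

$$\Lambda:=\sum_{i\in G(\boldsymbol x)}\rho_i\omega_i\ge\frac{\eta^2L}4=8V\ge8.$$

Now $\mathbb EZ\ge\Lambda/4$. As $U\subseteq X$ and the features enter $X$ independently, $\mathbb EZ^2\le\Lambda^2+\Lambda\le2\Lambda^2$. By (F1), $\Pr[Z\ge V]\ge\Pr[Z\ge\frac12\mathbb EZ]\ge1/128$. Subtracting (8) proves the claim. □

We can now state the main result for scores. It involves no threshold and no margin.

**Theorem 1.** There are absolute constants $C_0,c>0$ with the following property. Let $f$ have degree at most $D$ and length at most $M$, and let $k\ge1$. Let $\boldsymbol x$ be uniform, let $S=\mathrm{MS}(f,\boldsymbol x,k)$, and let $\boldsymbol y$ be a random completion of $\boldsymbol x_S$. Then $|S|\le k$, and

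$$\Pr[f(\boldsymbol y)<f(\boldsymbol x)]\le C_0\exp\left(-\frac{c\,k^2}{D^5\,9^D\,M}\right).$$

*Proof.* Condition on $\boldsymbol x_H$. If $|R|\le k/2$, then $f(\boldsymbol y)=f(\boldsymbol x)$. Otherwise, we show that the probability is at most

$$1026\exp(-2^{-18}V/D).\tag{9}$$

This suffices, since (6) gives $V/D\ge2^{-41}k^2/(D^59^DM)$. We may assume that $V\ge1$.

For a fixed $\boldsymbol x$, let $\alpha(\boldsymbol x)$ be the probability that a single trial is accepted. Let $\beta(\boldsymbol x)$ be the probability that it is accepted and that the corresponding random completion has a lower score than $\boldsymbol x$.

The set $X$ is independent of $\boldsymbol x_R$. Given $X$ and $\boldsymbol x_{R\setminus Y}$, the score $g$ is therefore fixed and $\boldsymbol x_Y$ is uniform. So Proposition 3 yields
$$\mathbb E\,\beta(\boldsymbol x)\le4\exp(-2^{-18}V/D).$$

Let $\boldsymbol x$ be typical. By Proposition 5, all trials are rejected with probability at most $e^{-k/256}$. Summing over the index of the first accepted trial, the probability of accepting and then lowering the score is at most $\beta(\boldsymbol x)/\alpha(\boldsymbol x)\le256\beta(\boldsymbol x)$. With Proposition 4, the total probability is at most

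$$e^{-L/D}+e^{-k/256}+1024\exp(-2^{-18}V/D).$$

Finally, $\kappa\le|R|\le M$ implies $V\le L\le\kappa\le k$, and (9) follows. □

MS runs in time polynomial in $k$ and in the bit length of $\boldsymbol x$ and of the expansion of $f$. Only polynomially many powers of two have to be tried for $\lambda$. The coins can be simulated with polynomially many fair bits, up to a total variation error of $e^{-k}$, which is absorbed in $C_0$.

### 4.3 APPLICATION TO TREE ENSEMBLES

**Theorem 2.** There is a randomized polynomial-time algorithm that, given an $(m,D)$-ensemble $h$, an instance $\boldsymbol x$ and an integer $k\ge1$, returns a set $S$ with $|S|\le k$. For uniform $\boldsymbol x$, it satisfies (1). Consequently, for $\varepsilon,\delta\in(0,1)$, a size limit

$$k=O\left(D^3\,6^D\sqrt{m\ln\frac2{\varepsilon\delta}}\right)$$

gives a $(1-\varepsilon)$-probable explanation with probability at least $1-\delta$ over $\boldsymbol x$ and the coins of the algorithm.

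*Proof.* If $k\ge Dm$, return the features on the $m$ paths followed by $\boldsymbol x$, whose error is zero. If $k<Dm$ and $4^D>m$, then (1) is trivial for $C\ge e^c$, and we return $\varnothing$. In the remaining case, the score $f$ has at most $m^2$ monomials and can be expanded in polynomial time.

Return $\mathrm{MS}(f,\boldsymbol x,k)$ if $h(\boldsymbol x)=1$, and $\mathrm{MS}(-f,\boldsymbol x,k)$ otherwise. In either case, a change of label requires a decrease in the score passed to MS. So the expected error is at most the sum of the two probabilities that Theorem 1 bounds for $f$ and for $-f$. Taking $M=D4^Dm$ gives (1). The last assertion follows from Markov's inequality. □

Together, Proposition 1 and Theorem 2 determine the worst average optimum of Problem 1. For $m$ and $k$ as in Proposition 1, with the maximum taken over all $(m,D)$-ensembles,

$$\frac1{8e}\exp\left(-\frac{8k^2}{2^Dm}\right)\;\le\;\max_h\,\mathbb E_{\boldsymbol x}\min_{|S|\le k}\epsilon_{h,\boldsymbol x}(S)\;\le\; C\exp\left(-\frac{c\,k^2}{D^6\,36^Dm}\right).$$

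## 5 SHRINKING ABDUCTIVE EXPLANATIONS

We return to the version of Problem 1 in which $I$ is an abductive explanation. At depth one, this restriction does not affect the rate, however $I$ is chosen.

**Proposition 6.** Let $h$ have the score $f=w_0+\sum_{i=1}^mw_ix_i$, with $|w_1|\ge\dots\ge|w_m|>0$, and let $k\le m$. With $I$ ranging over the abductive explanations of $\boldsymbol x$,

$$\mathbb E_{\boldsymbol x}\max_I\,\epsilon_{h,\boldsymbol x}(I\cap[k])\le2e^{-k^2/(32m)}.$$

*Proof.* Suppose that $h(\boldsymbol x)=1$. By minimality, $w_ix_i>0$ for all $i\in I$. Obtain $\boldsymbol x'$ from $\boldsymbol x$ by setting $x'_i=-\mathrm{sign}(w_i)$ on $[k]\setminus I$. Then $f(\boldsymbol x')\ge0$.

Let $\boldsymbol z$ be uniform and independent of $\boldsymbol x$. Let $\boldsymbol y$ agree with $\boldsymbol x$ on $I\cap[k]$ and with $\boldsymbol z$ elsewhere. Then

$$f(\boldsymbol y)\ge f(\boldsymbol y)-f(\boldsymbol x')\ge2|w_k|\sum_{i\le k}\mathbf 1[w_ix_i<0<w_iz_i]+\sum_{i>k}w_i(z_i-x_i).$$

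The right side does not depend on $I$. For uniform $\boldsymbol x$ and $\boldsymbol z$, it has mean $k|w_k|/2$ and is a sum of $m$ independent terms, each ranging over an interval of length at most $4|w_k|$. By Hoeffding's inequality, it is negative with probability at most $e^{-k^2/(32m)}$. Negative instances contribute the same bound by symmetry. □

For deeper trees, the choice of $I$ can destroy the square-root law.

**Proposition 7.** For infinitely many $m$, there is an $(m,6)$-ensemble $h$ with the following property. At least a $1/200$ fraction of the instances $\boldsymbol x$ have an abductive explanation $I$ such that $\epsilon_{h,\boldsymbol x}(S)\ge4/5$ for all $S\subseteq I$ with $|S|\le10^{-7}m^{3/4}$.

*Proof.* Take $r$ disjoint blocks of features, where $r\to\infty$. Block $i$ consists of a triple and of $r$ further features, whose sum is denoted by $s_i$. Let $\mathrm{Maj}_i\in\{-1,1\}$ be the majority of the triple, and let $\mathrm{And}_i\in\{0,1\}$ indicate that it equals $(1,1,1)$. Define

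$$F_1=\frac1{\sqrt r}\sum_i\mathrm{Maj}_i,\qquad F_2=\frac1r\sum_i\Big(\mathrm{And}_i-\frac18\Big),\qquad F_3=\frac{20}{r^{3/2}}\sum_i\mathrm{And}_i\,s_i,$$

and let $f=10^{-4}-F_1^2-F_2^2+F_3$. Expanding the squares and the sums $s_i$ writes $f$ as a sum of $m=3r^2$ trees of depth at most six.

*The instances.* For uniform $\boldsymbol x$, both $F_2$ and $F_3$ have mean zero and variance $O(1/r)$. So $\Pr[h(\boldsymbol x)=1]$ tends to $\Pr[|N|\le0.01]>0.007$, where $N$ is a standard normal variable.

Call block $i$ *full* if $\mathrm{And}_i=1$. Call it *loose* if its triple contains exactly one $-1$ and $s_i\ge\sqrt r/10$. The probability that a block is full or loose tends to $\frac18+\frac38\Pr[N\ge0.1]>0.297$. Thus, for large $r$, at least a $1/200$ fraction of the instances are positive and have at least $0.295r$ full or loose blocks. Fix such an $\boldsymbol x$.

*The explanation.* Let $I_0$ consist of all features except the $-1$ in each loose triple. Flipping one of the omitted features to $1$ leaves $F_1$ unchanged, increases $F_2^2$ by at most $2/r$, and increases $F_3$ by at least $2/r$. This remains true after other such flips. So $I_0$ has error zero, and it contains an abductive explanation $I$.

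*Its subsets.* Let $S\subseteq I$ with $|S|\le10^{-7}m^{3/4}\le10^{-6}r^{3/2}$, and let $\boldsymbol y$ be a random completion of $\boldsymbol x_S$. All estimates below are uniform in $\boldsymbol x$ and $S$.

Given the triples of $\boldsymbol y$, the variable $F_3(\boldsymbol y)$ has mean at most $2\cdot10^{-5}$ and variance at most $400/r$. Hence $F_3(\boldsymbol y)\le10^{-4}$ with probability $1-o(1)$. On this event, $h(\boldsymbol y)=1$ requires both $|F_1(\boldsymbol y)|\le0.015$ and $|F_2(\boldsymbol y)|\le0.015$.

Suppose that at least $r/100$ of the independent variables $\mathrm{Maj}_i(\boldsymbol y)$ are nonconstant. Each of these has variance at least $3/4$, so $F_1(\boldsymbol y)$ has variance at least $3/400$. By the Berry–Esseen theorem,

$$\Pr[\,|F_1(\boldsymbol y)|\le0.015\,]\le\frac{0.03}{\sqrt{2\pi\cdot3/400}}+o(1)\le0.14+o(1).$$

Otherwise, at least $0.285r$ full or loose blocks have a constant majority. In each of their triples, $S$ fixes at least two features to $1$ and none to $-1$, so $\mathbb E\,\mathrm{And}_i(\boldsymbol y)\ge1/2$. Then $F_2(\boldsymbol y)$ has mean at least $0.0175$ and variance $O(1/r)$, and it exceeds $0.015$ with probability $1-o(1)$.

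In both cases, the error is at least $0.86-o(1)$. □

For the same ensembles and the same size limit, Theorem 2 achieves an average error of $e^{-\Omega(\sqrt m)}$. Even exact optimization inside the abductive explanations of Proposition 7 leaves a constant error.

## 6 DISCUSSION

**Related Work.** Deciding whether a probabilistic explanation of a given size exists is $\mathrm{NP}^{\mathrm{PP}}$-hard for circuits [Wäldchen et al., 2021] and NP-hard for decision trees [Arenas et al., 2022]. For trees, the minimum size is also hard to approximate unless SAT has quasi-polynomial algorithms [Kozachinskiy, 2023]. Bounia and Koriche [2023] obtain curvature-dependent ratios from supermodularity, and Bassan et al. [2026] exploit related properties for global explanations. Sampling has been applied to forests by Izza et al. [2024], who compute locally minimal explanations, and to black boxes by Koriche et al. [2024], who use a constraint solver. These works do not give a size bound sublinear in the number of trees.

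The closest guarantee is that of Blanc et al. [2021], whose uniform model of typical instances we adopt. Their algorithm applies to any black box. Its explanations have size polynomial in $1/\varepsilon$, $1/\delta$ and the average size of a smallest abductive explanation. This last quantity is $\Omega(m)$ for the ensembles of Proposition 1. For linear models, Subercaseaux et al. [2025] show that sorting features by their signed weights is optimal. They also show that a small change in precision can change the optimal size by a factor close to $\sqrt d$.

Several of our ingredients have earlier sources. The selection rule and the conditional Gibbs law in Section 3.3 come from Swendsen and Wang [1987] and Edwards and Sokal [1988]. Their use to show that a score rarely decreases is in the spirit of fluctuation theorems [Crooks, 1999]. Fixing a few variables to tame a polynomial is familiar from regularity lemmas for threshold functions [Diakonikolas et al., 2014]. Proposition 4 uses a weighted form of the read-$k$ tail bound of Gavinsky et al. [2015]. Square-root phenomena also appear in work on beating a random assignment of a constraint system [Håstad and Venkatesh, 2004, Barak et al., 2015]. There, the algorithm chooses the values of all variables, whereas an explainer can only keep a few values that the instance already has.

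**Perspectives.** Theorem 2 is a scaling law. Its constants have not been optimized and are far too large to certify short explanations for ensembles of ordinary size, and we make no empirical claim about MS. The guarantee is an absolute bound on the average error. It does not give an approximation ratio on each instance.

Three questions seem natural. (i) What is the right dependence on depth? Our bounds place the coefficient of $\sqrt m$ between $\Omega(2^{D/2})$ and $O(D^36^D)$. (ii) Does the law hold inside the union of the paths followed by the instance, or inside a well-chosen abductive explanation? Proposition 7 only excludes an arbitrary choice. (iii) To which non-uniform distributions does it extend? The conditional Gibbs law behind Proposition 3 holds for any base distribution, but Propositions 2 and 4 rely on independent, balanced features.
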